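# Pushdown module checking with visible stack depth: the EF-fragment and the other modality fragments of CTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** In pushdown module checking (PMC) with imperfect information, an open pushdown system (OPD) must satisfy a CTL formula in every environment that sees only part of its control state and stack. Bozzelli (2011) proved that this problem is undecidable when the stack depth is visible, even for stable OPDs with only environment configurations. She conjectured that on this class it is decidable for the EF-fragment of CTL. We refute the conjecture: on the same class, the problem is Π¹₁-complete for the fixed formula EF(c ∧ EF a ∧ AG ¬b). Nesting depth two is optimal, since we prove decidability at nesting depth one for all OPDs with visible stack depth. We then consider every fragment of CTL in positive normal form that is obtained by restricting the set of modalities. For OPDs with visible stack depth, with or without each of Bozzelli's two restrictions, we determine whether PMC is decidable, Σ⁰₁-complete, Π⁰₁-complete or Π¹₁-complete.

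## 1 Introduction

**Verification of open systems.** The computation tree of an open system depends on which choices its environment enables. Module checking, due to Kupferman, Vardi and Wolper [11], asks whether a branching-time formula holds in all the trees that can arise. Under imperfect information [10], the environment must treat alike any two histories that it cannot tell apart.

**Pushdown module checking.** For open pushdown systems (OPDs) with perfect information, module checking (PMC) against CTL is 2EXPTIME-complete [7]. With imperfect information it is undecidable in general, and decidable if the stack is visible [5, 4].

Bozzelli [6] studied the intermediate case in which the depth of the stack is visible. She proved undecidability for formulas using EF, EX, AG and AX, even for *stable* OPDs with only environment configurations. Her reduction from Post's Correspondence Problem gives Π⁰₁-hardness, with a formula built from the instance. On the same class she proved decidability for the existential fragment of CTL, and conjectured decidability for the fragment with only EF and AG. To our knowledge this question has remained open. The later extensions [13] and [8] assume a visible stack and perfect information, respectively.

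**Our contribution.** All the following results concern OPDs with visible stack depth.

- For stable OPDs with only environment configurations, PMC against the fixed formula EF(c ∧ EF a ∧ AG ¬b) is Π¹₁-complete (Theorem 1). So the conjecture of [6] is false, and the problem shown undecidable there is not even arithmetical.
- We determine the decidability and the degree of PMC for every set of CTL modalities, with or without each of the two restrictions (Theorem 2). In particular, the existential fragment becomes undecidable when either restriction is dropped.
- PMC is decidable, without either restriction, for a class of formulas that includes all those of nesting depth one (Theorem 3).

We take two ideas from [6]. One is to mark a stack cell invisibly and inspect it on branches that pop the stack; the encoding in [6] itself draws on [1]. The other is to read observations as words over a pushdown alphabet. In our reduction, hidden control states confine each test to two consecutive steps of a counter machine, and this removes the need for next-time modalities.

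## 2 Preliminaries

### 2.1 Module checking with imperfect information

A *module* is a Kripke structure with an initial state, a partition into system and environment states, and an equivalence on states that respects the partition. Two nodes of its computation tree are *indistinguishable* if the state sequences leading to them are pointwise equivalent. A *strategy tree* is a nonempty prefix-closed subtree of the computation tree that contains:

- all children of each of its system nodes;
- at least one child of each of its non-terminal environment nodes;
- both or neither of any two indistinguishable nodes.

We use the ten CTL modalities: EX and AX, the *μ-modalities* EF, AF, EU, AU, and the *ν-modalities* EG, AG, ER, AR. Here R is the dual of U, and path quantifiers range over maximal paths. For a set O of modalities, CTL(O) consists of the formulas built from constants and literals by ∧, ∨ and the modalities in O. Implications with a propositional premise are abbreviations. The *EF-fragment* is CTL({EF, AG}).

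### 2.2 Pushdown module checking with imperfect information

We use the model of [6]. An OPD S has finite sets Q of control states, Γ of stack symbols and Δ of transitions, an initial control state, and a bottom symbol ♭ ∉ Γ. The stack initially contains only ♭. A transition changes the control state and either pushes a symbol of Γ, pops a specified symbol, or is *internal* and leaves the stack alone. Popping ♭ does not remove it. The propositions true in a configuration depend on its control state and top symbol.

Each control state q and stack symbol γ has a visible part, vis(q) or vis(γ), with vis(♭) = ♭. Two configurations are equivalent if their control states and their stacks have the same visible parts. The *stack depth is visible* if no vis(γ) is the empty word. Whether a configuration belongs to the environment depends only on the visible parts of its control state and top symbol.

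The OPD is *stable* if the following holds for all non-terminal pairs (q₁,γ₁) and (q₂,γ₂) of a control state and a top symbol with the same visible parts. Each transition available at the first pair is matched at the second by one of the same kind, whose target and pushed symbol (if any) have the same visible parts.

PMC asks whether all strategy trees of S satisfy a given formula. We consider four classes:

- **VD**: all OPDs with visible stack depth;
- **VD_s**: the stable OPDs in VD;
- **VD_e**: the OPDs in VD with only environment configurations;
- **VD_se** = VD_s ∩ VD_e.

To obtain singleton labels, as in [6], one can use label sets as propositions and replace each old proposition by a disjunction. This changes neither the modalities nor the nesting depth.

## 3 Pushdown module checking against the EF-fragment

**Theorem 1.** *PMC for VD_se against the fixed formula*

φ₀ = EF(c ∧ EF a ∧ AG ¬b)

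*is Π¹₁-complete. Hardness holds for OPDs with two stack symbols, one of which occurs at most once in each reachable stack.*

Two symbols are necessary: with one symbol, the depth determines the stack, and the problem is decidable [5]. The upper bound is proved in Lemma 4. For the lower bound we use two-counter machines.

A machine M has finitely many locations, some of them accepting. Each location has two outgoing transitions, numbered 0 and 1. A transition has a target location and, for each counter, one of these partial functions on ℕ:

inc = {(n,n+1)}, dec = {(n+1,n)}, zero = {(0,0)}, skip = {(n,n)}.

The initial location is not accepting, and its transitions use only skip.

A word u over {0,1} determines a sequence of transitions from the initial location. It is a *run* if this sequence can be executed from counter values (0,0). A finite word is *accepting* if it leads to an accepting location. Write op_k(u) for the operation on counter k in the last transition of u, and n_k(u) for the value of counter k after a finite run u. Note that n_k(u) < |u| if u is nonempty.

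The usual machines are easily put in this form, so the following hardness results apply.

- **INF**: does M have an infinite run? This is Π⁰₁-hard [14].
- **REACH**: does M have a finite accepting run? This is Σ⁰₁-hard [14]. For this problem we assume that all transitions from accepting locations are self-loops using only skip.
- **REC**: does M have an infinite run with infinitely many accepting prefixes? This is Σ¹₁-hard [2].

**Preliminary step: encoding of runs.** The environment will observe the following one-counter process, whose states we call *types*.

| From | To | Stack operation |
|---|---|---|
| ch | main₀ or main₁ | push |
| main₀ or main₁ | ch | none |
| main₀ or main₁ | row₁ or row₂ | pop |
| row_k | row_k | pop |
| row_k or stop | stop | none |

A pop requires positive stack depth. Let K be the unwinding of this process from ch at depth 0. Its ch and main nodes are called *spine* nodes.

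A node of K lies *over* the word u formed by the indices of the main types on the path to it. Over each nonempty u there is exactly one main node ⟨u⟩, and its stack depth is |u|. For 0 ≤ n < |u|, the *k-row of u with value n* is the branch that leaves ⟨u⟩, makes |u| − n pops into type row_k, and then stays in stop.

A *pruning* is a nonempty prefix-closed subtree P of K without leaves. We say that P contains u if it contains ⟨u⟩. If P contains the row_k child of ⟨u⟩, then it contains a k-row of u, because popping cannot go on forever.

An infinite run σ has an *honest pruning*. It consists of the spine nodes over the prefixes of σ and, for each nonempty prefix u and each k, the k-row of u with value n_k(u).

**Construction of the OPD.** We build an OPD S from M, including a few labels that are needed only in Section 4. All configurations belong to the environment. The stack symbols are 0 and 1, and they have the same nonempty visible part. The visible part of a control state is its type, and S moves according to the table above, popping 0 and 1 alike.

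The hidden part of a control state includes a *mode*, initially free. The mode changes only at pushes. For either target type, the following choices are available, where k ∈ {1,2} and j ∈ {1,2,3}.

| Current mode | Next mode and pushed symbol |
|---|---|
| free | (free, 0), (marked, 1), (cmp_k, 1), (dem_j, 0) |
| marked | (marked, 0), (cmp_k, 0) |
| cmp_k or dem_j | (same mode, 0) |

All other hidden data are updated deterministically. A node at which the mode has just changed is *new*. A *test* is a new node in mode cmp_k ("compare") or dem_j ("demand"). Number the stack cells 0, 1, … from the bottom, ignoring ♭. At a cmp test exactly one cell holds 1, and its number is the *marker* of the test.

Types, modes, new and test are propositions. We write main, row, cmp and dem for the disjunctions over the indices. The proposition acc holds at the nodes over accepting words. Five more propositions hold exactly as follows.

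- Below a dem_j test, **ok** holds throughout the subtree of its child of type row₁, row₂ or ch, for j = 1, 2 or 3 respectively.
- Below a cmp_k test over u with marker i:
  - the stop nodes of the k-row of u with value n satisfy **hit** if n = i, and **miss** otherwise;
  - for d ∈ {0,1}, the stop nodes of the k-row of ud with value n satisfy **err** if (i,n) ∉ op_k(ud);
  - **done** holds at all stop nodes, and at the main nodes over words of length at least |u| + 2.

A finite control suffices for these labels. Besides the type, the mode and the flag new, it stores:

- the last transition of M and the index of the current row;
- the first move after the test, and the number of pushes since the test, counted up to two;
- the last two popped symbols, both initially 0.

Indeed, at the stop nodes of a row with value n, the last popped cell is cell n. So n = i iff the last popped symbol is 1, and n = i − 1 iff the symbol popped before it is 1. Likewise n = i + 1 iff the top symbol is 1, and n = 0 iff the top symbol is ♭.

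The hidden data never disable a move of the one-counter process, so S ∈ VD_se. Two nodes are indistinguishable iff they project to the same node of K. This gives two properties.

- **Property A.** The strategy trees of S are exactly the preimages ST_P of the prunings P. From any node of ST_P, each path of P starting at its projection lifts to a unique path with no further change of mode.
- **Property B.** If P contains u, then over u the tree ST_P contains a dem_j test for each j, and a cmp_k test with marker i for each k and each i < |u|.

A dem test *passes* if it has an ok child. A cmp test *passes* if it satisfies AG ¬hit ∨ EF miss ∨ AG ¬err.

**Lemma 1.**

1. *If P contains u and all tests of ST_P over prefixes of u, including u, pass, then u is a run.*
2. *If P is honest, then all dem tests pass and all cmp tests satisfy* AG ¬err ∨ (AG ¬hit ∧ EF miss).

*Proof.* (1) Since the dem₁ and dem₂ tests pass, each nonempty prefix v of u has a k-row in P for both k. We show by induction that v is a run and that all its k-rows in P have value n_k(v).

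If |v| = 1, the transition uses only skip, and the only possible value is 0.

Suppose the claim holds for v, and let vd be a prefix of u. Fix k and put i = n_k(v). By Property B there is a cmp_k test over v with marker i. By the induction hypothesis it satisfies EF hit and AG ¬miss. Since it passes, it satisfies AG ¬err. Hence every k-row of vd in P has a value n with (i,n) ∈ op_k(vd). There is at least one such row, and op_k(vd) is a partial function. So the operation can be executed, and its result is the value of all these rows. This holds for both counters, which proves the claim for vd.

(2) Every main node of P has all three children, so the dem tests pass. Take a cmp_k test over u with marker i. If i = n_k(u), there is no err node below it. Otherwise the only k-row of u in P has a value different from i, so AG ¬hit ∧ EF miss holds. ∎

**Proof of Theorem 1 (lower bound).** Define the labels a, b, c by

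- c = test,
- a = err ∨ dem,
- b = miss ∨ (ok ∧ ¬dem₃) ∨ (ok ∧ main ∧ acc).

The tree ST_P violates φ₀ iff every test satisfying EF a satisfies EF b. This amounts to three conditions:

1. every cmp test satisfies AG ¬err ∨ EF miss;
2. every dem₁ test and every dem₂ test passes;
3. every word contained in P has an accepting proper extension contained in P.

Condition 3 is what the implication says at the dem₃ tests.

If these conditions hold, all tests pass. By Lemma 1(1), every word contained in P is a run. As P contains some word, repeated use of condition 3 gives an infinite run with infinitely many accepting prefixes. Conversely, the honest pruning of such a run satisfies condition 3, and it satisfies conditions 1 and 2 by Lemma 1(2).

So M is a positive instance of REC iff some strategy tree of S violates φ₀. ∎

## 4 Pushdown module checking against arbitrary sets of modalities

**Theorem 2.** *Let 𝒞 be one of VD, VD_s, VD_e, VD_se, and let O be a set of modalities. PMC for 𝒞 against CTL(O) is decidable in each of these cases:*

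- *(i) all modalities in O are universal;*
- *(ii) O ⊆ {EX, AX, AG};*
- *(iii) 𝒞 = VD_se and all modalities in O are existential.*

*In every other case the problem is*

- *Σ⁰₁-complete if O has no ν-modality,*
- *Π⁰₁-complete if O has no μ-modality,*
- *Π¹₁-complete if O has modalities of both kinds,*

*and hardness holds for a fixed formula.*

Cases (i) and (iii) are due to Bozzelli. She shows that PMC against universal CTL is in EXPTIME [6, Proposition 3], and that PMC for VD_se against existential CTL is in 2EXPTIME [6, Theorem 5]. We prove the remaining assertions.

### 4.1 Undecidability results

We keep the OPD S of Section 3 and work with the complement of PMC, which asks whether *some* strategy tree satisfies a formula. None of the formulas below depends on M. We write W(α,β) for either EG α or E(α U (α ∧ β)), making the same choice throughout a formula.

**Expressing one test.** Let Dem be any of

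EX ok,  EF ok,  EG(new ∨ ok).

At a dem test, each of these holds iff the test passes.

For h ∈ {hit, err}, we define three versions of a formula No(h):

1. No(h) = AG ¬h.
2. No(h) = AF(done ∧ ¬h).
3. No(hit) = AX(row → ρ_hit) and No(err) = AX AX AX(row → ρ_err), where ρ_h = W(¬h ∧ (AX stop ∨ AX ¬stop), stop).

At a cmp test, each version implies AG ¬h, and it is equivalent to AG ¬h if the pruning is honest.

For version 2, every path from the test meets a done node. On a path that meets an h node, the done nodes are the stop nodes of one row, and they all satisfy h.

For version 3, a row node has at most one row child and one stop child, and a stop node has exactly one child. So ρ_h holds at a row node iff its subtree is a chain without h. Each hit node lies below a row node at distance one from the test, and each err node lies below one at distance three. In an honest pruning the subtree of every row node is a chain.

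Now put

χ = test ∧ ((dem ∧ Dem) ∨ (cmp ∧ (No(hit) ∨ No(err)))).

This formula holds only at tests that pass. By Lemma 1(2), it holds at all tests if the pruning is honest.

**Reaching the tests.** For m ∈ {free, marked}, let N_m(ξ) be either

AX(m ∨ ξ)  or  AF((m ∧ main) ∨ (new ∧ ξ)).

At a ch node in mode m, both versions say that every child in another mode satisfies ξ. For the second version this condition is clearly sufficient. It is also necessary: if such a child violates ξ, then a path through it with no further change of mode refutes the formula.

Define

- ψ_AG = AG(test → χ),
- ψ_AF = AF(χ ∨ ((free ∨ marked) ∧ (row ∨ (ch ∧ acc)))),
- ψ′ = W(marked ∧ (main ∨ (ch ∧ N_marked(χ))), ch ∧ acc),
- ψ_W = W(free ∧ (main ∨ (ch ∧ ⋁_{d=0,1} N_free(main_d ∧ (χ ∨ ψ′)))), ch ∧ acc).

Write ψ_EG and ψ_EU for the two versions of ψ_W. Finally, let Live be either EF(main ∧ acc) or AF(row ∨ (main ∧ acc)).

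**Lemma 2.** *For each problem and each formula listed with it below, and for any choice of versions, M is a positive instance iff some strategy tree of S satisfies the formula.*

- *INF:* ψ_AG, *and* ψ_EG.
- *REACH:* ψ_AF, *and* ψ_EU.
- *REC:* ψ_AG ∧ AG(ch → Live), *and* ψ_EG ∧ EG(main ∨ (ch ∧ Live)).

*Proof.* Suppose M is a positive instance. Take an infinite run σ witnessing this; for REACH, extend an accepting run by self-loops. For the honest pruning of σ, all tests satisfy χ, which gives ψ_AG. The free and marked spine paths along σ witness ψ_W and ψ′. For REACH these paths do reach ch ∧ acc, since all long prefixes of σ are accepting. Also for REACH, a path that meets no test enters a row or reaches ch ∧ acc, which gives ψ_AF. For REC, Live holds at every ch node.

Conversely, let ST_P satisfy the formula.

*Case ψ_AG.* All tests pass. Every word contained in P is a run by Lemma 1(1), and has an extension in P by its dem₃ test. So there is an infinite run.

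*Case ψ_AF.* Let x be a test over a word with no accepting proper prefix. No proper ancestor or proper descendant of x satisfies the argument of AF. Hence x satisfies χ.

If P contained no accepting word, all tests would therefore pass, and P would have an infinite spine path. Its lift in mode free would violate ψ_AF. So P contains an accepting word, and a shortest one is a run by Lemma 1(1).

*Case ψ_EG.* The witness path is the free spine path along some infinite word σ. At each of its ch nodes, all children not in mode free have the same type. Each enabled type has such a child, so only one type is enabled. Hence the spine of P is the single path along σ.

Let x be a test and y its parent. If y is in mode free, then y is on the witness path, and x satisfies χ ∨ ψ′. Since x is not in mode marked, it satisfies χ.

Otherwise y is in mode marked. Let z be the ancestor at which this mode began. The parent of z is on the witness path and z is not a test, so z satisfies ψ′. The only possible witness for ψ′ is the marked spine path along σ. This path visits y, so again x satisfies χ. Thus all tests pass, and σ is a run.

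*Case ψ_EU.* Let u be the shortest accepting word met by the witness path. As in the previous case, each ch node of P over a proper prefix of u has only one child. A witness for ψ′ that starts over a prefix of u must therefore follow u, and it cannot end before the ch node over u. The previous argument now shows that all tests over prefixes of u satisfy χ. So u is a run.

*The two formulas for REC.* In both cases all tests pass, so from every ch node there is an infinite spine path. Hence either version of Live, at a ch node over u, implies that P contains an accepting proper extension of u. For the first formula we apply this repeatedly. For the second, the spine of P is a single path along a run σ, and the second conjunct gives Live over every prefix of σ. In both cases we obtain a run with infinitely many accepting prefixes. ∎

**Lemma 3.** *From M one can construct S′ ∈ VD_s and S″ ∈ VD_e for which the assertions of Lemma 2 about ψ_AG, ψ_AF and* ψ_AG ∧ AG(ch → Live) *hold with* Dem = true.

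*Proof.* To obtain S′, make the configurations of types main₀ and main₁ system configurations. To obtain S″, keep at each dem test only the transitions to its ok child.

In both OPDs the strategy trees correspond to the prunings in which every main node has all three children. For S″, this is because the three dem tests over each word must each keep a child. Honest prunings have this form, and all dem tests now pass automatically.

The rest of the proof of Lemma 2 for these three formulas is unchanged. The only nodes missing from the tree of S″ lie below dem tests, and they are not used there. ∎

For example, Lemma 3 shows that PMC against EF(c ∧ EF a ∧ EF b) is undecidable for both VD_s and VD_e: take c = test ∧ cmp, a = hit and b = err.

**Proof of Theorem 2 (lower bounds).** Suppose that none of (i)–(iii) holds. Let D be the set of duals of the modalities in O. Add EF, AF, EG or AG to D whenever it contains EU, AU, ER or AR, respectively. The negation of any CTL(D) formula can be written in CTL(O).

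Assume first that O is not purely existential. Then D has both a universal and an existential modality, and D ⊈ {EX, AX, EF}. In each line of the following table, the formula has a version in CTL(D).

| D contains | Formula | Version of No | Problem |
|---|---|---|---|
| AG and one of EX, EF, EG | ψ_AG | 1 | INF |
| EG and AF | ψ_EG | 2 | INF |
| EG and AX | ψ_EG | 3 | INF |
| AF and one of EX, EF | ψ_AF | 2 | REACH |
| EU and AX | ψ_EU | 3 | REACH |

If D has a ν-modality, it contains AG or EG, and one of the first three lines applies. If it also has a μ-modality, it contains EF or AF. Then Live is available, and Lemma 2 gives a reduction from REC. If D has no ν-modality, then either it contains AF and the fourth line applies, or its only universal modality is AX and it must contain EU.

Assume now that O is purely existential. Then 𝒞 ≠ VD_se, and D contains AG or AF. Lemma 3 gives a reduction from INF if AG ∈ D, from REACH if AF ∈ D, and from REC if D contains both.

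All these reductions are to the complement of PMC. Since duality exchanges μ- and ν-modalities, the stated lower bounds follow. ∎

### 4.2 Decidability results and upper bounds

Call a formula *flat* if it is generated by the following grammar, where β and β′ are propositional:

ψ ::= β | ψ ∧ ψ | ψ ∨ ψ | EX ψ | AX ψ | E(β U ψ) | E(β R β′) | A(β U β′) | A(β R β′).

The name is borrowed from related restrictions of the until operator [9].

**Theorem 3.** *Given S ∈ VD and a flat formula ψ, it is decidable whether some strategy tree of S satisfies ψ. Hence PMC for VD is decidable against CTL({EX, AX, AG}), and against all CTL formulas of nesting depth at most one.*

The second sentence follows because the negations of these formulas are flat. It gives case (ii) of Theorem 2. The proof is a reduction to visibly pushdown games.

**Visibly pushdown games.** A pushdown alphabet is partitioned into calls, returns and internal letters. By MSO we mean monadic second-order logic on infinite words over such an alphabet, extended with the matching relation between calls and returns. Each MSO sentence translates effectively into a Büchi visibly pushdown automaton [3]. Games on visibly pushdown systems with a winning condition given by such an automaton are decidable [12]. We use the following consequence.

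**Fact** [3, 12]. *Let Σ be a pushdown alphabet, Λ a finite set of further internal letters, and Φ an MSO sentence. It is decidable whether there is a map λ: Σ\* → Λ such that, for every branch o₁o₂… ∈ Σ^ω, the word λ(ε) o₁ λ(o₁) o₂ λ(o₁o₂) … satisfies Φ.*

Such a map is a winning strategy in the game where one player chooses letters of Λ and the other chooses letters of Σ.

**Preliminary step: encoding of strategy trees.** Fix S ∈ VD. Give each transition with target q a letter:

- the call (push, vis(q), vis(γ)) if it pushes γ;
- the return (pop, vis(q)) if it pops a symbol other than ♭;
- the internal letter (int, vis(q)) otherwise.

Let Σ be the set of these letters. We identify the nodes of the computation tree with *computations*, that is, executable words x ∈ Δ\*. This may duplicate a child together with its subtree, which does not affect CTL. Let obs(x) be the word of letters of x. Since the stack depth is visible, x and y are indistinguishable iff obs(x) = obs(y).

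The strategy trees are therefore the sets ST_P = {x : obs(x) ∈ P}, where P ⊆ Σ\* is prefix-closed, contains ε, and meets the *strategy condition*: each system node of ST_P keeps all its children, and each non-terminal environment node keeps at least one. We call such a set P a *strategy*.

**Proof of Theorem 3.** We first show that a flat formula needs only a bounded number of witnesses.

Form a finite tree of *addresses* from the syntax tree of ψ. Formulas β, A(β U β′) and A(β R β′) are leaves. A formula E(β U ξ) has the single child ξ. A formula AX ξ has one copy of the tree of ξ for each δ ∈ Δ. A formula E(β R β′) has one special child, called a *path address*.

A *certificate* in ST_P assigns a *track* x_g to some of the addresses g. For a path address, the track is a maximal path of ST_P from the root, seen as a word over Δ. For any other address it is a node of ST_P. The root address has track ε. Each assigned address g other than a path address must meet the clause for its formula.

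1. A propositional formula, or a formula A(β U β′) or A(β R β′), holds at x_g.
2. For a conjunction, both children have track x_g. For a disjunction, at least one does.
3. For EX, the child has a track of the form x_gδ. For AX, the δ-th child has track x_gδ whenever x_gδ ∈ ST_P.
4. For E(β U ξ), the child has a track y extending x_g, and β holds from x_g up to y, excluding y.
5. For E(β R β′), the child has a track that extends x_g and satisfies β R β′ from x_g on.

By induction on ψ, the tree ST_P satisfies ψ iff it has a certificate.

We encode P and a certificate by a map λ on Σ\* with finite range. The value λ(w) records whether w ∈ P, the set {o : wo ∈ P}, and an entry λ_g(w) for each address g. This entry is

- δ, if x_g has a prefix yδ with obs(y) = w;
- *end*, if x_g is finite and obs(x_g) = w;
- ⊥ otherwise.

A map λ is such an encoding iff the following three conditions hold on every branch.

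(a) The recorded bits and sets agree, and they describe a prefix-closed set P containing ε. The strategy condition holds at each computation whose observation is a prefix of the branch and lies in P. At a given computation, this depends only on its control state, its top symbol and the recorded set.

(b) The entry λ_g(wo) differs from ⊥ iff λ_g(w) is a transition with letter o. Thus each g with λ_g(ε) ≠ ⊥ describes a single word x_g over Δ. The part of x_g that lies on the branch is executable and has its observations in P. If x_g follows the branch forever, then g is a path address. If the track of a path address ends on the branch, it ends in a terminal configuration.

(c) If g is not a path address and x_g ends on the branch at w, then its clause holds, read as follows.

- The relation "x_f extends x_g" means that λ_f and λ_g agree on the proper prefixes of w, and λ_f(w) ≠ ⊥.
- For x_f = x_g we also require λ_f(w) = end. For x_f = x_gδ we require instead λ_f(w) = δ, and that the next entry is end if the branch continues with the letter of δ.
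- The conditions on β and β′ in clauses 4 and 5 are imposed if the whole track of the child lies on the branch.
- A universal formula in clause 1 is imposed on all maximal paths of ST_P through x_g that lie on the branch.

Every track and every maximal path lies on some branch. So these conditions, taken over all branches, say exactly that λ encodes a strategy and a certificate.

Finally, (a)–(c) are expressible in MSO. A computation along a branch is described by finitely many sets of positions, giving its transition and top symbol at each step. Executability is a condition on consecutive steps, together with the requirement that each return has a matching call and restores the top symbol present before that call. Propositions, available transitions and ownership depend only on the control state and top symbol. The Fact now gives decidability. ∎

The next lemma supplies the upper bounds, and so completes the proofs of Theorems 1 and 2.

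**Lemma 4.** *PMC for VD against CTL is in Π¹₁. It is in Σ⁰₁ for formulas without ν-modalities, and in Π⁰₁ for formulas without μ-modalities.*

*Proof.* An instance (S,φ) is negative iff there are a strategy P and a correct labelling of ST_P by subformulas in which the root is not labelled φ. The tree is finitely branching. By König's lemma, the correctness conditions for AU and its dual can be stated using finite paths only, so all correctness conditions are arithmetical. Hence the negative instances form a Σ¹₁ set.

An *n-prefix* is the restriction of a strategy to words of length at most n. The finite set of n-prefixes is computable. Indeed, a nonempty prefix-closed set of such words that meets the strategy condition at levels less than n extends to a strategy, by adding all extensions of its words of length n.

Let ξ have no ν-modality. Evaluate ξ on an n-prefix from level n up to the root. At level n, declare false every subformula that begins with a modality. At earlier levels, use the one-step unfoldings of the modalities. Say that the prefix *confirms* ξ if the result at the root is true.

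This evaluation is monotone in n. By induction on ξ, using König's lemma for AF and AU, a node of ST_P satisfies ξ iff it is evaluated to true for some n. So ST_P satisfies ξ iff some prefix of P confirms ξ.

If φ has no μ-modality, the instance is negative iff some n-prefix confirms the dual formula ¬φ. The positive instances therefore form a Π⁰₁ set.

If φ has no ν-modality, the prefixes that do not confirm φ form a finitely branching tree under restriction. Its infinite branches are the strategies that violate φ. By König's lemma, the instance is positive iff there is an n such that all n-prefixes confirm φ. This is a Σ⁰₁ condition. ∎

## 5 Conclusion

For stable OPDs with visible stack depth and only environment configurations, a single EF-formula of nesting depth two is as hard to check as all of CTL. Theorem 2 settles decidability for every set of modalities on each of the four classes considered.

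We have not determined the exact complexity of the problems in Theorem 3. Our reductions hide part of the control state, so they do not classify the case of visible control. Finally, φ₀ has three occurrences of modalities, and our results do not settle formulas with only two, such as EF AG p.
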